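# Censored lifetime learning without exploration: Sharp rates for myopic Bayesian age replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential age replacement with an unknown hazard rate, where preventive replacements censor the lifetimes. Thresholds lie in a compact interval away from zero, and the hazard rate belongs to a convex class of uniformly bounded, continuous, nondecreasing functions. For every prior, we bound the mean error of the myopic Bayesian policy by a one-sided modulus of continuity of the class. Under a nondegeneracy condition, the worst prior attains this bound up to a constant.

We then consider sufficiently large classes with Hölder smoothness $s$ and margin exponent $\kappa\ge1$, where $\kappa$ is an odd integer or at least $s$. Over $N$ components, the worst-case Bayes regret of the myopic policy has exact order $N^{1-(1+1/\kappa)s/(2s+1)}$. For the best policy, the same formula holds with $\max\{s,\kappa\}$ in place of $s$. Hence exploration improves the worst-case order if and only if $\kappa>s$.

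*Keywords:* age-replacement, Bayesian learning, censoring, myopic policy, regret, modulus of continuity

## 1. Introduction

An age-replacement policy renews a component at failure or at a threshold age, whichever comes first (Barlow and Hunter 1960, Fox 1966). When the lifetime distribution is unknown, the threshold also determines what is learned, because nothing is observed beyond it. Fox (1967) formulated the resulting Bayesian dynamic program. Since it is hard to solve, later work turned to myopic policies, which optimize against the current posterior and ignore the value of information (Mazzuchi and Soyer 1996, Dayanik and Gürler 2002).

The work closest to ours is Drent et al. (2020). For the one-parameter newsboy families of Braden and Freimer (1991) with a gamma prior, they obtain convergence of the myopic threshold to its full-information counterpart, and they ask for the rate. Behind this lies a broader question: how much is lost by never exploring, once the lifetime distribution is no longer known up to a single parameter?

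Related work does not settle this question. Bather (1977) and Frees and Ruppert (1985) construct nonparametric replacement procedures that experiment deliberately. Ganesaraman and Kulkarni (2026) study regret in block replacement with finitely many intervals. Moradi et al. (2026) prove asymptotic optimality of a plug-in policy for condition-based maintenance. For the censored newsvendor, Besbes et al. (2022) prove consistency of the myopic policy and bound its optimality gap in parametric models. Slivkins et al. (2025) characterize when a greedy regression algorithm has sublinear regret in finite bandit structures, with partial results for infinite ones. We know of no sharp rate for myopic Bayesian age replacement in a nonparametric class.

We make two contributions. Both concern bounded nondecreasing hazard rates and thresholds in a compact interval away from zero. Both hold for the one-cycle cost of Drent et al. (2020) and for the classical renewal costs, discounted or not.

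First, Theorem 1 bounds the error of the myopic policy for every prior on every convex class. The bound measures how well the hazard rate at age $x$ can be estimated from data censored at $x$. It is sharp up to a constant whenever the class contains a suitable one-parameter family. No conjugacy, prior-mass or entropy condition is needed.

Second, Theorem 2 gives the exact worst-case orders of the myopic regret, the optimal regret and their difference in Hölder classes, for the exponents named in the abstract. For Lipschitz hazard rates that increase at least linearly around the optimal age, both regrets have order $N^{1/3}$. Without this growth condition, the myopic regret has order $N^{2/3}$ and the optimal regret has order $N^{1/2}$.

Our guarantees for the myopic policy are averages over the prior that it uses. As usual in minimax theory, the priors in the lower bounds depend on $N$.

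The modulus of continuity and the associated affine estimators come from Donoho and Liu (1991) and Donoho (1994). Juditsky and Nemirovski (2018) treat related nonlinear functionals by bisection. In those works, the statistician chooses the estimator and the experiment is fixed. Here an arbitrary posterior chooses both the decision and the censoring.

We describe the model in §2. In §3, we bound the posterior uncertainty at the chosen thresholds under any policy. We derive the rate of the myopic policy in §4, compare it with the optimal policy in §5, and conclude in §6.

## 2. Problem formulation

Fix $0<a<b$ and $M>0$. Let $\mathcal H$ be a nonempty convex Borel set of continuous nondecreasing functions $h:[0,b]\to[0,M]$. A hazard rate $h$ is drawn from a prior $\pi$ on $\mathcal H$. Given $h$, the lifetimes $X_1,X_2,\dots$ are independent with hazard rate $h$ on $[0,b]$.

For component $n$, the decision maker chooses $\tau_n\in[a,b]$. She observes $Z_n:=X_n\wedge\tau_n$ and whether a failure occurred. Let $\mathcal F_n$ be generated by the first $n$ observations and any independent randomization. Each $\tau_n$ is $\mathcal F_{n-1}$-measurable. We say that component $n$ *reaches* age $x$ if $Z_n\ge x$.

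A preventive replacement costs $c_p>0$ and a corrective one costs $c_c>c_p$. Put $\rho:=c_p/(c_c-c_p)$. With discount rate $\alpha$, let
$$\Lambda(x):=\int_0^xh,\qquad S(x):=e^{-\alpha x-\Lambda(x)},\qquad Q(\tau,h):=c_c\int_0^\tau hS+c_pS(\tau).$$
We treat two criteria simultaneously.

* **(I)** $J(\tau,h):=Q(\tau,h)$, with $\alpha>0$. This is the one-cycle cost minimized in Drent et al. (2020).
* **(II)** $J(\tau,h):=Q(\tau,h)/\int_0^\tau S$, with $\alpha\ge0$. For $\alpha=0$, this is the long-run average cost of using $\tau$ forever. For $\alpha>0$, it is $\alpha$ times the total discounted cost.

The *myopic Bayesian policy* takes $\tau_n$ to be any measurable minimizer of $\mathbb E[J(\tau,h)\mid\mathcal F_{n-1}]$ over $[a,b]$. Let $\tau^*=\tau^*(h)$ minimize $J(\cdot,h)$, and put $r(\tau,h):=J(\tau,h)-J(\tau^*,h)$. The *regret* of a policy is $\mathbb E\sum_{n\le N}r(\tau_n,h)$. We write $R_N^{mb}(\pi)$ for the myopic regret and $R_N^*(\pi)$ for the infimum over all policies.

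The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $a,b,M,\alpha,c_p,c_c$.

Differentiation gives
$$\partial_\tau J(\tau,h)=w(\tau,h)D(\tau,h),\qquad D(\tau,h):=h(\tau)A(\tau)-B(\tau).$$
Under (I), $A=1$, $B=\alpha\rho$ and $w=(c_c-c_p)S$. Under (II),
$$A(\tau)=\int_0^\tau S,\qquad B(\tau)=\rho+\int_0^\tau hS=\rho+1-S(\tau)-\alpha A(\tau),\qquad w=\frac{(c_c-c_p)S}{A^2}.$$
On $[a,b]$ we have $c\le A\le C$ and $|D|\le C$, and $w$ lies between constants $0<w_-\le w_+$. Since $B'=hA'$, we have $\mathrm dD=A\,\mathrm dh$. Therefore
$$c\,(h(y)-h(x))\le D(y,h)-D(x,h)\le C\,(h(y)-h(x)),\qquad a\le x\le y\le b.\tag{1}$$
Using the last expression for $B$, both $A(x)$ and $B(x)$ are Lipschitz functionals of the nonnegative function $\Lambda|_{[0,x]}$ in the supremum norm. Hence, with $A$ computed under $h$,
$$\big|D(x,h)-D(x,g)-A(x)(h(x)-g(x))\big|\le C\int_0^x|h-g|.\tag{2}$$

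Write $D_n:=D(\tau_n,h)$. The *error* of the $n$-th decision is the violation of the true first-order condition,
$$\delta_n:=D_n^+\mathbb 1_{\{\tau_n>a\}}+D_n^-\mathbb 1_{\{\tau_n<b\}}.$$
It vanishes exactly when $\tau_n$ is optimal. By (1),
$$r(\tau_n,h)\le w_+|\tau_n-\tau^*|\,\delta_n,\qquad |h(\tau_n)-h(\tau^*)|\le C\delta_n.\tag{3}$$

**Definition 1.** The *one-sided modulus* of $\mathcal H$ is
$$\omega_k:=k^{-1/2}+\sup\Big\{h(x)-g(x):\ g,h\in\mathcal H,\ x\in[a,b],\ \int_0^x(h-g)^2\le\frac1k\Big\}.$$

The sequence $\omega_k$ is nonincreasing. As $\mathcal H-\mathcal H$ is convex and contains $0$, rescaling shows that
$$\omega_j\le\sqrt{k/j}\;\omega_k,\qquad j\le k.\tag{4}$$

## 3. Learning under adaptive censoring

In this section the policy is arbitrary and the horizon is $N$. The estimators below serve only in the analysis.

We first rearrange the censored data into independent Poisson processes. The construction is an age-by-age version of the reward-stack model for bandits (Lattimore and Szepesvári 2020).

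**Lemma 1.** *Let $t\le N$ be a stopping time, and let $Y_n(x)$ count the components $t+1,\dots,n$ that reach $x$.*

*(i) On an enlarged probability space there are point processes $\Pi_1,\Pi_2,\dots$ on $[0,b]$ which, given $h$ and $\mathcal F_t$, are independent Poisson processes with intensity $h$. If $Y_n(x)\ge j$, then the first $n$ observations determine $\Pi_1,\dots,\Pi_j$ on $[0,x]$.*

*(ii) If $x$ is determined by $h$ and $\mathcal F_t$, then the expected number of $n\in(t,N]$ with $\tau_n\ge x$ and $Y_{n-1}(x)<j$ is at most $e^{Mb}j$.*

*Proof.* Condition on $h$ and $\mathcal F_t$. Assign to component $n$ the set
$$\{(x,j_n(x)):x\le Z_n\}\subset[0,b]\times\mathbb N,\qquad j_n(x):=Y_{n-1}(x)+1.$$
These sets are disjoint, and their union up to time $n$ is $\{(x,j):j\le Y_n(x)\}$. If component $n$ fails, place a point at $(X_n,j_n(X_n))$. After time $N$, fill the unassigned region with independent Poisson points of intensity $h$. Let $\Pi_j$ consist of the points with second coordinate $j$. The last claim in (i) holds because $Y_n$ is nonincreasing in age.

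Let $f_1,f_2,\dots$ be bounded nonnegative functions, finitely many of them nonzero. The variable
$$\exp\Big(-f_{j_n(Z_n)}(Z_n)\mathbb 1_{\{X_n\le\tau_n\}}+\int_0^{Z_n}\big(1-e^{-f_{j_n(x)}(x)}\big)h(x)\,\mathrm dx\Big)$$
is the likelihood ratio of observation $n$ under the hazard rate $e^{-f_{j_n(x)}(x)}h(x)$ relative to $h$. It therefore has conditional mean one. Multiplying over $n$ and using the Laplace functional of the added points gives
$$\mathbb E\exp\Big(-\sum_j\int f_j\,\mathrm d\Pi_j\Big)=\exp\Big(-\sum_j\int_0^b(1-e^{-f_j})h\Big).$$
This proves (i).

For (ii), each component counted reaches $x$ with conditional probability at least $e^{-Mb}$, and at most $j$ of them do so. □

We call the $\Pi_j$ the *layers started at $t$*. A *$k$-batch* is a superposition of $k$ layers, so it has intensity $kh$. For a $k$-batch $\Pi$, put $\hat\Lambda(x):=\Pi[0,x]/k$, and let $\hat A,\hat B$ be the functionals $A,B$ evaluated at $\hat\Lambda$. By Doob's inequality,
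$$U:=\sup_x|\hat\Lambda(x)-\Lambda(x)|\quad\text{satisfies}\quad\mathbb E[U^2\mid h]\le C/k.\tag{5}$$

Let $\Gamma\subset[a,b]$ be finite, and let $\mu$ be a probability measure with support $\Gamma$. The maximal function of $f$ is
$$\mathcal M_\mu f(x):=\max_{I\ni x}\frac1{\mu(I)}\int_I|f|\,\mathrm d\mu,\qquad x\in\Gamma,$$
where $I$ ranges over intervals. We use the Hardy–Littlewood inequality $\|\mathcal M_\mu f\|_{L^2(\mu)}\le4\|f\|_{L^2(\mu)}$. It holds for every $\mu$: a finite family of intervals has a subfamily with the same union that covers no point more than twice. This gives the weak $L^1$ bound with constant $2$, and truncation gives the $L^2$ bound.

**Lemma 2.** *For each $x\in[a,b]$ there is a statistic $\hat D(x)$, depending only on a $k$-batch restricted to $[0,x]$, with the following properties.*

*(i) $\mathbb E\big[|\hat D(x)-D(x,h)|\ \big|\ h\big]\le C\omega_k$ for every $h\in\mathcal H$.*

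*(ii) Let $h$ have any prior, and let $z(h)\in\Gamma$ have a law bounded by $3\mu$. Then*
$$\mathbb E\,\mathcal M_\mu\big(\hat D-D(\cdot,h)\big)(z(h))\le C\omega_k.$$

*Proof.* We follow the duality approach to affine estimation (cf. Donoho 1994). Norms and inner products are those of $L^2[0,x]$. By rescaling, every $u\in\mathcal H-\mathcal H$ satisfies $u(x)\le\omega_k+\sqrt k\,\omega_k\|u\|$.

The function $u(x)-\langle\psi,u\rangle$ is affine in each argument and weakly continuous in $\psi$, and closed balls are weakly compact. The minimax theorem of Fan (1953) thus gives
$$\min_{\|\psi\|\le\sqrt k\omega_k}\ \sup_{u\in\mathcal H-\mathcal H}\big(u(x)-\langle\psi,u\rangle\big)=\sup_{u\in\mathcal H-\mathcal H}\big(u(x)-\sqrt k\,\omega_k\|u\|\big)\le\omega_k.$$
Let $\psi_x$ be a minimizer, fix $g\in\mathcal H$, and define
$$\hat h(x):=g(x)-\langle\psi_x,g\rangle+\frac1k\int_0^x\psi_x\,\mathrm d\Pi,\qquad\hat D(x):=\hat h(x)\hat A(x)-\hat B(x).$$
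Since $\mathcal H-\mathcal H$ is symmetric, the bias of $\hat h(x)$ is at most $\omega_k$ in absolute value. Therefore
$$|\hat D(x)-D(x,h)|\le C\big(\omega_k+U+|W(x)|\big),\qquad W(x):=\frac1k\int_0^x\psi_x\,(\mathrm d\Pi-kh\,\mathrm dt).\tag{6}$$
We have $\mathbb E[W(x)^2\mid h]\le M\|\psi_x\|^2/k\le M\omega_k^2$. Together with (5), this proves (i).

For (ii), we must remove the dependence between $W$ and $z(h)$. Add to $\Pi$ a conditionally independent Poisson process of intensity $k(M-h)$. The sum $\Pi^\circ$ has intensity $kM$ whatever $h$ is, so it is independent of $h$. Put
$$W^\circ(x):=\frac1k\int_0^x\psi_x\,(\mathrm d\Pi^\circ-kM\,\mathrm dt).$$
Then $\mathbb E[W^\circ\mid h,\Pi]=W$. The map $f\mapsto(\mathcal M_\mu f(z))^2$ is convex. Jensen's inequality, independence and the maximal inequality give
$$\mathbb E\big(\mathcal M_\mu W(z(h))\big)^2\le\mathbb E\big(\mathcal M_\mu W^\circ(z(h))\big)^2\le3\,\mathbb E\|\mathcal M_\mu W^\circ\|_{L^2(\mu)}^2\le48M\omega_k^2.$$
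Combine this with (5) and (6). □

The bound in (ii) does not depend on the size of $\Gamma$. This is why no logarithm of the grid size enters our rates.

Write $\mathbb P_n$ and $\mathbb E_n$ for probability and expectation given $\mathcal F_{n-1}$. We measure the posterior uncertainty at the chosen threshold by
$$u_n(y,\varepsilon):=\min\big\{\mathbb P_n(D_n\le y),\ \mathbb P_n(D_n\ge y+\varepsilon)\big\}.$$

**Proposition 1.** *There is a constant $C_0$ such that, for every prior, every policy, $y\in\mathbb R$, $1\le k\le N$ and $\varepsilon\ge C_0\omega_k$,*
$$\sum_{n\le N}\mathbb E\,u_n(y,\varepsilon)\le Ck\log(eN/k).$$

*Proof.* We construct $\mathcal F_{n-1}$-measurable guesses, "high" or "low". A guess is *wrong* if it is high while $D_n\le y$, or low while $D_n\ge y+\varepsilon$. Any guess is wrong with conditional probability at least $u_n(y,\varepsilon)$. It therefore suffices to bound the expected number of wrong guesses.

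Put $\eta:=\varepsilon/4$, and let $m$ be the least odd integer with $m\ge32\log(eN/k)$. Each $D(\cdot,h)$ is uniformly continuous. We can thus choose a finite grid $\Gamma\ni a,b$ such that, with prior probability at least $1-1/N$, $D(\cdot,h)$ increases by at most $\eta$ between neighboring grid points. Define
$$z_0(h):=\max\{x\in\Gamma:D(x,h)\le y+\eta\},\qquad z_1(h):=\min\{x\in\Gamma:D(x,h)\ge y+3\eta\}.$$
If one of these sets is empty, we give the corresponding point the dummy value $a$ and say that it does not exist.

*Step 1: candidates.* Split the first $mk$ layers started at $0$ into $m$ batches, with estimates $\hat D_1,\dots,\hat D_m$. We define deterministic measures $\mu_1,\dots,\mu_m$ recursively. Batch $i$ *succeeds* if $\mathcal M_{\mu_i}(\hat D_i-D)<\eta$ at both $z_0$ and $z_1$. The measure $\mu_i$ is the average of three measures: the uniform law on $\Gamma$, and the laws of $z_0$ and of $z_1$ given that no earlier batch succeeds. If this event is null, take $\mu_i$ uniform.

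The batches are independent given $h$, so Lemma 2(ii) applies under this conditioning. For large $C_0$, Markov's inequality shows that batch $i$ succeeds with conditional probability at least $1/2$. Hence some batch succeeds with probability at least $1-2^{-m}$.

For $z\in\Gamma$, let $\xi_i(z)$ be the least minimizer over $\xi\in\Gamma\cap[a,z]$ of
$$\Phi_i(\xi):=\int_{[a,\xi)}(\hat D_i-y-2\eta)\,\mathrm d\mu_i.$$
It depends only on batch $i$ restricted to $[0,z]$. Suppose that batch $i$ succeeds and $z_1$ exists. We claim that, for all $z\ge z_1$ simultaneously,
$$\xi_i(z)\le z_1\quad\text{and}\quad D(\xi_i(z),h)>y+\eta.\tag{7}$$
Indeed, if $\xi>z_1$, then $D\ge y+3\eta$ on $[z_1,\xi)$, and the average error there is less than $\eta$. Hence $\Phi_i(\xi)>\Phi_i(z_1)$. If $D(\xi,h)\le y+\eta$, then $z_0$ exists and $\xi\le z_0<z_1$. The same argument on $[\xi,z_0]$ shows that the grid point following $z_0$ has a smaller value of $\Phi_i$ than $\xi$. This proves (7).

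*Step 2: confirmation.* Let $Y_n$ count from time $0$. At each time $t\in\{k,2k,\dots\}$ with $t<N$, take the largest $z\in\Gamma$ with $Y_t(z)\ge mk$, if there is one. Propose the candidates $\xi_1(z),\dots,\xi_m(z)$.

A candidate $\xi$ is examined once $mk$ components after $t$ have reached it. We form $m$ batches from the layers started at $t$ and take the median of their estimates $\hat D(\xi)$. We *accept* $\xi$ if this median exceeds $y+\eta/2$.

Given $h$ and $\mathcal F_t$, Lemma 2(i) shows that each estimate has error less than $\eta/2$ with probability at least $3/4$, provided $C_0$ is large. By Hoeffding's inequality, the median has error at least $\eta/2$ with probability at most $e^{-m/8}$.

We guess high at time $n$ exactly when some previously accepted candidate is at most $\tau_n$.

*Step 3: counting.* Consider the event that the grid is fine enough, some batch succeeds, and all medians have error less than $\eta/2$. Its complement has probability at most
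$$1/N+2^{-m}+(N/k)\,me^{-m/8}\le3k/N,$$
and so contributes at most $3k$ wrong guesses in expectation.

On the event, every accepted candidate has $D>y$. By monotonicity, no high guess is wrong.

Now suppose that $D_n\ge y+\varepsilon$. Then $z_1$ exists and $\tau_n\ge z_1$. Suppose also that $Y_{n-1}(z_1)\ge(2m+1)k$. Let $t$ be the first multiple of $k$ with $Y_t(z_1)\ge mk$. Then $Y_t(z_1)<(m+1)k$, and a candidate satisfying (7) is proposed at time $t$. At least $mk$ further components reach this candidate before time $n$. It has therefore been accepted, and the guess is high.

So a wrong guess on the event requires $\tau_n\ge z_1$ and $Y_{n-1}(z_1)<(2m+1)k$. By Lemma 1(ii), the expected number of such $n$ is at most $e^{Mb}(2m+1)k$. □

Proposition 1 says that a decision maker is rarely in doubt about the slope of the cost at the threshold she uses. It does not prevent her from knowingly using a poor threshold. For the myopic policy, the first-order condition does.

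## 4. The rate of the myopic policy

The lower bound needs the class to leave the optimal age in doubt. We call $\mathcal H$ *rich* if it contains a newsboy family $\{\theta h_0:\theta_-\le\theta\le\theta_+\}$ with $\theta_->0$, $h_0(0)>0$ and
$$D(b,\theta_-h_0)<0<D(a,\theta_+h_0).$$

**Theorem 1.** *Consider the myopic Bayesian policy under criterion (I) or (II).*

*(i) For every prior on $\mathcal H$ and all $1\le k\le N$,*
$$\sum_{n\le N}\mathbb P(\delta_n>C\omega_k)\le Ck\log(eN/k).\tag{8}$$
*Moreover,*
$$\frac1N\sum_{n\le N}\mathbb E\,\delta_n\le C\omega_N\qquad\text{and}\qquad\mathbb E\,r(\tau_N,h)\le\frac{R^{mb}_N(\pi)}N\le C\omega_N.$$

*(ii) If $\mathcal H$ is rich, then for every large $N$ there is a two-point prior with $N^{-1}\sum_{n\le N}\mathbb E\,\delta_n\ge c\,\omega_N$. Here $c$ may also depend on $h_0$ and $\theta_\pm$.*

### 4.1. Upper bound

*Proof of Theorem 1(i).* Put $\varepsilon:=C_0\omega_k$ and $K:=4w_+/w_-$. If $\tau_n>a$, the first-order condition gives $\mathbb E_n[w(\tau_n,h)D_n]\le0$. Hence $w_-\mathbb E_nD_n^+\le w_+\mathbb E_nD_n^-$. We claim that then
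$$\mathbb P_n\big(D_n\ge(K+1)\varepsilon\big)\le u_n(K\varepsilon,\varepsilon)+\frac1\varepsilon\int_\varepsilon^\infty u_n(-v,v)\,\mathrm dv.\tag{9}$$

If $\mathbb P_n(D_n\le K\varepsilon)\ge1/2$, the left side equals the first term on the right. Otherwise $\mathbb E_nD_n^+\ge K\varepsilon/2$, so $\mathbb E_nD_n^-\ge2\varepsilon$ and
$$\int_\varepsilon^\infty\mathbb P_n(D_n\le-v)\,\mathrm dv\ge\varepsilon.$$
In this case $\mathbb P_n(D_n\ge0)>1/2$, so the integrand equals $u_n(-v,v)$. The last term of (9) is then at least one. This proves (9).

The integrand in (9) vanishes for $v>\sup|D|$. For the remaining $v\ge\varepsilon$, let $k_v:=\lceil k\varepsilon^2/v^2\rceil$. By (4), $v\ge C_0\omega_{k_v}$. Since $k\varepsilon^2\ge C_0^2$, we also have $k_v\le Ck\varepsilon^2/v^2$. Proposition 1 now gives
$$\frac1\varepsilon\int_\varepsilon^\infty\sum_{n\le N}\mathbb E\,u_n(-v,v)\,\mathrm dv\le Ck\int_1^\infty\frac{\log(eNx^2/k)}{x^2}\,\mathrm dx\le Ck\log(eN/k).$$
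The first term of (9) is covered by Proposition 1 directly. Reversing all signs gives the same bound for the events $\{\tau_n<b,\ D_n\le-(K+1)\varepsilon\}$. This proves (8).

Next let $k_j:=\lceil N/2^j\rceil$ for $0\le j\le\lceil\log_2N\rceil$. Split the range of $\delta_n$ at the levels $C\omega_{k_j}$, and note that $\delta_n$ is bounded and $\omega_1\ge1$. For $1\le p\le2$, (8) yields
$$\sum_{n\le N}\mathbb E\,\delta_n^p\le C\sum_j(j+1)\,k_j\,\omega_{k_j}^p.\tag{10}$$
By (4), $k_j\omega_{k_j}\le C2^{-j/2}N\omega_N$. The case $p=1$ gives the bound on the mean error, and (3) gives the bound on the regret.

Finally, $\tau_n$ is a feasible choice at time $n+1$. Thus $\mathbb E\,r(\tau_n,h)$ is nonincreasing in $n$, which gives the remaining inequality. □

### 4.2. Lower bound

Two-point priors are a familiar source of incomplete learning for myopic policies (Harrison et al. 2012). The next lemma shows that here only the distance between the hypotheses *below* the threshold matters.

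**Lemma 3.** *Let $g,h\in\mathcal H$ and $x\in[a,b]$ satisfy $g,h\ge c_1>0$ and $\int_0^x(h-g)^2\le C_1/N$. Put $C_2:=e^{C_1/c_1}$.*

*(i) If $x=b$, then $\mathbb P_g(E)^2\le C_2\,\mathbb P_h(E)$ for every policy and every $E\in\mathcal F_N$.*

*(ii) Suppose that $D(x,h)\ge-D(x,g)>0$. Then there is a prior on $\{g,h\}$ such that, with probability at least $c_2$, the true hazard rate is $g$ and the myopic thresholds satisfy $\tau_n\le x$ and $\tau_n<b$ for all $n\le N$. The constant $c_2>0$ depends only on $C_2$ and $w_\pm$.*

*Proof.* Let $L_n$ be the likelihood ratio of $g$ to $h$ after $n$ observations. A change of measure to the hazard rate $g^2/h$ gives, on $\{\tau_n\le x\}$,
$$\mathbb E_g\Big[\frac{L_n}{L_{n-1}}\Bigm|\mathcal F_{n-1}\Big]=\mathbb E_{g^2/h}\Big[\exp\int_0^{Z_n}\frac{(g-h)^2}h\Bigm|\mathcal F_{n-1}\Big]\le C_2^{1/N}.\tag{11}$$
If $x=b$, then $\mathbb E_hL_N^2=\mathbb E_gL_N\le C_2$. Assertion (i) follows from the Cauchy–Schwarz inequality.

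For (ii), give $g$ the prior odds $o:=w_-/(2C_2w_+)$, and put $\varepsilon:=-D(x,g)$. At any $\tau\ge x$, the derivative of the posterior expected cost is a positive multiple of
$$w(\tau,h)D(\tau,h)+oL_{n-1}w(\tau,g)D(\tau,g)\ge\varepsilon\,(w_--oL_{n-1}w_+).$$
This is positive while $L_{n-1}<2C_2$. Let $\sigma$ be the first $n$ with $L_n\ge2C_2$. Then $\tau_n\le x$ and $\tau_n<b$ for all $n\le\sigma$. By (11), $\mathbb E_gL_{N\wedge\sigma}\le C_2$, so $\mathbb P_g(\sigma\le N)\le1/2$. □

*Proof of Theorem 1(ii).* It suffices to find $g,h,x$ as in Lemma 3, with $c_1,C_1$ independent of $N$, such that $D(x,h)=-D(x,g)\ge c\,\omega_N$. Let $K\ge4$ be a large constant.

Suppose first that $\omega_N\ge KN^{-1/2}$. Choose $f_0,f_1\in\mathcal H$ and $x$ with $f_1(x)-f_0(x)\ge\omega_N/2$ and $\int_0^x(f_1-f_0)^2\le1/N$. Put
$$g:=\eta f_0+(1-\eta)\theta h_0,\qquad h:=\eta f_1+(1-\eta)\theta h_0.$$
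For a small fixed $\eta>0$, richness and (2) show that $D(x,g)+D(x,h)$ is negative at $\theta_-$ and positive at $\theta_+$. Choose $\theta$ where it vanishes. By (2),
$$D(x,h)-D(x,g)\ge\eta\,(c\,\omega_N-CN^{-1/2}),$$
which is at least a constant multiple of $\omega_N$ if $K$ is large.

Suppose now that $\omega_N<KN^{-1/2}$. The map $\theta\mapsto D(a,\theta h_0)$ has a zero in $(\theta_-,\theta_+)$, and its derivative is continuous and positive. The latter is clear under (I). Under (II), integration by parts gives
$$D(a,\theta h_0)+\rho=\int_0^a\big(1-e^{-\theta\int_0^th_0}\big)\,\nu(\mathrm dt),\qquad\nu:=-\mathrm d\Big[e^{-\alpha t}\Big(\frac{h_0(a)}{h_0(t)}-1\Big)\Big].$$
The measure $\nu$ is nonnegative and atomless, and it is nonzero by richness.

For large $N$, the map therefore takes the values $\pm N^{-1/2}$ at two parameters at most $CN^{-1/2}$ apart. Use the corresponding hazard rates and $x=a$. □

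**Remark 1.** Suppose that $\mathcal H$ lies in a finite-dimensional space whose elements are determined by their values on $[0,a]$. Equivalence of norms gives $\omega_k=O(k^{-1/2})$. For newsboy families with a continuous nondecreasing hazard rate that is positive at $a$, every prior with bounded support thus gives the rate $N^{-1/2}$. The gamma prior of Drent et al. (2020) is covered after truncation.

**Remark 2.** Suppose that the members of $\mathcal H$ extend analytically, with a common bound, to a complex neighborhood of $[a/2,b]$. Their differences are then within $O(e^{-cd})$ of polynomials $P$ of degree $d$ on that interval. Legendre expansion gives $|P(x)|\le Cd\,\|P\|_{L^2[a/2,x]}$ for $x\ge a$. Taking $d$ of order $\log k$ yields $\omega_k=O(k^{-1/2}\log k)$. This covers every prior on Weibull distributions with scale and shape in compact subsets of $(0,\infty)$ and $[1,\infty)$.

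## 5. The value of exploration

For $s>0$, let $\mathcal H_s$ consist of the nondecreasing $h:[0,b]\to[0,M]$ with $\|h\|_{C^s}\le M$. With $j:=\lceil s\rceil-1$, this norm is the sum of the supremum norms of $h,\dots,h^{(j)}$ and the $(s-j)$-Hölder seminorm of $h^{(j)}$.

For $1\le\kappa<\infty$ and $\gamma>0$, let $\mathcal H_{s,\kappa}$ consist of those $h\in\mathcal H_s$ with
$$|h(x)-h(\tau^*)|\ge\gamma|x-\tau^*|^\kappa,\qquad x\in[a,b].\tag{12}$$
This is a margin condition in the spirit of Mammen and Tsybakov (1999). Put $\mathcal H_{s,\infty}:=\mathcal H_s$, and define
$$\varphi(s,\kappa):=1-\Big(1+\frac1\kappa\Big)\frac s{2s+1},\qquad\varphi(\infty,\infty):=\frac12.$$
This exponent is positive and strictly decreasing in $s$. In this section, constants may also depend on $s,\kappa,\gamma$.

**Theorem 2.** *Let $0<s<\infty$, and let $\kappa\in[1,\infty]$ be an odd integer or satisfy $\kappa\ge s$. Let $M$ be sufficiently large and $\gamma$ sufficiently small. Under either criterion, as $N\to\infty$,*

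*(i) $\sup_\pi R_N^{mb}(\pi)\asymp N^{\varphi(s,\kappa)}$,*

*(ii) $\sup_\pi R_N^*(\pi)\asymp N^{\varphi(s\vee\kappa,\kappa)}$, and*

*(iii) $\sup_\pi\big(R_N^{mb}(\pi)-R_N^*(\pi)\big)\asymp N^{\varphi(s,\kappa)}$,*

*where the suprema are over priors on $\mathcal H_{s,\kappa}$. The upper bounds hold for all $\kappa\in[1,\infty]$, $M$ and $\gamma$.*

The restriction on $\kappa$ ensures that $\operatorname{sgn}(x)|x|^\kappa$ is locally of class $C^s$, so that a crossing of order exactly $\kappa$ is possible.

### 5.1. Upper bounds

As a benchmark we use phased elimination (cf. Lattimore and Szepesvári 2020), always choosing the largest surviving threshold. Put $\beta:=(\kappa+1)/(2\kappa+1)$, with $\beta:=1/2$ if $\kappa=\infty$.

**Proposition 2.** *For each $N$ there is a policy whose expected regret over the first $n$ components is at most $CnN^{-\beta}$, for all $n\ge N$ and all $h\in\mathcal H_{s,\kappa}$.*

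*Proof.* Fix $h$ and let $G(x):=\int_{\tau^*}^xD(t,h)\,\mathrm dt$. This function is convex and is within constant factors of $r(x,h)$. If $\kappa<\infty$, then (1) and (12) give $G(x)\ge c|x-\tau^*|^{\kappa+1}$.

From a $k$-batch, form $\hat G(x):=\int_{(a,x]}\hat A\,\mathrm d\hat\Lambda-\int_a^x\hat B$. The error $\Delta(x):=\hat G(x)-\hat G(\tau^*)-G(x)$ equals
$$\int_{\tau^*}^xA\,\mathrm d(\hat\Lambda-\Lambda)+\int_{\tau^*}^x(\hat A-A)\,\mathrm d\hat\Lambda-\int_{\tau^*}^x(\hat B-B).$$
Apply Doob's inequality to the first term on each side of $\tau^*$. Apply (5) and the Cauchy–Schwarz inequality to the other two. This gives, for all $d>0$,
$$\mathbb E\sup_{|x-\tau^*|\le d}|\Delta(x)|\le C\sqrt{d/k}.$$

Let $d_0:=k^{-1/(2\kappa+1)}$, so that $\sqrt{d_0/k}=k^{-\beta}$. Use Markov's inequality with $d=2^id_0$ at level $C2^ik^{-\beta}$, and sum over $i\ge0$. With probability at least $3/4$, for all $x$,
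$$|\Delta(x)|\le Ck^{-\beta}\big(1+|x-\tau^*|/d_0\big)\le\tfrac12G(x)+Kk^{-\beta},\tag{13}$$
where $K$ is a constant. For finite $\kappa$, the last step is Young's inequality, using $k^{-\beta}=d_0^{\kappa+1}$. For $\kappa=\infty$, it holds because $d_0=1$.

Call an interval *$k$-accurate* if it contains $\tau^*$ and $G\le4Kk^{-\beta}$ on it. Let $I\subset[a,b]$ be a closed interval containing $\tau^*$. Under (13), the closed convex hull of
$$\big\{x\in I:\ \hat G(x)\le\inf\nolimits_I\hat G+Kk^{-\beta}\big\}\tag{14}$$
is $k$-accurate.

Start with $I_0:=[a,b]$ and run phases $j=0,\dots,\lfloor\log_2N\rfloor$. Let $m_j$ be the least odd integer with $m_j\ge8\log(eN/2^j)$. In phase $j$, use the right endpoint of $I_j$ until $m_j2^j$ components of this phase have reached it. By Lemma 1, this provides $m_j$ independent $2^j$-batches up to that age.

Compute the hull of (14) for each batch, with $I=I_j$. Let $I_{j+1}\subset I_j$ extend from the median left endpoint to the median right endpoint. After the last phase, keep using the right endpoint of the last interval.

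Say that phase $j$ *fails* if $I_{j+1}$ is not $2^j$-accurate. Suppose that no earlier phase has failed. Then every threshold from phase $j$ on lies in $I_j$ and has regret at most $C2^{-j\beta}$. Phase $j$ has expected length at most $Cm_j2^j$. By Hoeffding's inequality, it fails with probability at most $2^j/N$. The total regret is therefore at most
$$C\sum_j\big(m_j2^j+n2^j/N\big)2^{-j\beta}+CnN^{-\beta}\le CnN^{-\beta}.\qquad\square$$

*Proof of the upper bounds in Theorem 2.* We first bound the modulus of the convex class $\mathcal H_s$. Let $u\in\mathcal H_s-\mathcal H_s$ satisfy $\int_0^xu^2\le1/k$, and put $v:=ak^{-1/(2s+1)}$. On $[x-v,x]$, the function $u$ is within $Cv^s$ of its Taylor polynomial $P$ of degree $\lceil s\rceil-1$ at $x$. Equivalence of norms on polynomials gives
$$|u(x)|=|P(x)|\le Cv^{-1/2}\|P\|_{L^2[x-v,x]}\le C\big((kv)^{-1/2}+v^s\big).$$
Thus $\omega_k\le Ck^{-s/(2s+1)}$.

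By (3) and (12), $r(\tau_n,h)\le C\delta_n^{1+1/\kappa}$. Now (10) gives
$$R_N^{mb}(\pi)\le C\sum_j(j+1)k_j^{\varphi(s,\kappa)}\le CN^{\varphi(s,\kappa)}.$$
This proves the upper bounds in (i) and (iii), and in (ii) when $\kappa\le s$. When $\kappa>s$, use Proposition 2 with $n=N$, noting that $1-\beta=\varphi(\kappa,\kappa)$. □

### 5.2. Lower bounds

*Proof of the lower bounds in Theorem 2.* Let $x_0:=(a+b)/2$ and
$$q(t):=\operatorname{sgn}(t-x_0)\,\big|(t-x_0)/(2b)\big|^\kappa,$$
with $q:=0$ if $\kappa=\infty$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,a/2]$ and to $1$ on $[a,b]$. Consider
$$g:=\eta(1+q)+\lambda\chi\ \ge\ \eta/2.$$
Fix $\eta>0$ so small that $D(x_0,g)<0$ when $\lambda=0$. As $\lambda\to\infty$, we have $D(x_0,g)\to\infty$. This is clear under (I). Under (II) it follows from $D(x_0,g)\ge\lambda\int_0^{a/2}S-\rho$, where the integral does not depend on $\lambda$.

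For each small $\varepsilon>0$, we may therefore choose $\lambda$ in a fixed bounded range so that $D(x_0,g)=-\varepsilon$. Let $d:=c\varepsilon^{1/\kappa}$ with $c$ small. By (1), $D(\cdot,g)\le-\varepsilon/2$ on $[a,x_0+d]$. Hence
$$r(\tau,g)\ge c\varepsilon^{1+1/\kappa},\qquad\tau\le x_0.\tag{15}$$

For finite $\kappa$, we have $q(y)-q(x)\ge c(y-x)^\kappa$ whenever $x\le y$. So for small $\gamma$, condition (12) holds for every hazard rate $f$ such that $f-\eta q/2$ is nondecreasing. All functions constructed below have this property and have $C^s$ norms bounded independently of $N$. They therefore belong to $\mathcal H_{s,\kappa}$ for large $M$.

Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. By (2), there are constants $K$ and $v_0<(b-a)/4$ such that, for $v\le v_0$,
$$h(t)=g(t)+K\varepsilon\,\zeta\Big(\frac{t-x_0}v\Big)\ \text{ on }[0,x_0]\quad\Longrightarrow\quad D(x_0,h)\ge\varepsilon,\quad\int_0^{x_0}(h-g)^2\le2K^2\varepsilon^2v.\tag{16}$$

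*The myopic policy.* Take $v:=N^{-1/(2s+1)}$, $\varepsilon:=v^s$ and
$$h(t):=g(t)+K\varepsilon\,\zeta\Big(\frac{t-x_0}v\Big)+\zeta\Big(\frac{t-b}{v_0}\Big).$$
The last term vanishes on $[0,x_0]$, so (16) applies. Lemma 3(ii) and (15) give a prior on $\{g,h\}$ with
$$R_N^{mb}(\pi)\ge cN\varepsilon^{1+1/\kappa}=cN^{\varphi(s,\kappa)}.$$
This proves (i).

The probabilities of surviving to age $b$ under $g$ and $h$ differ by at least a constant. Running $O(\log N)$ components with threshold $b$ thus identifies the truth with error probability at most $1/N$. Hence $R_N^*(\pi)=O(\log N)$ for this prior, which proves (iii).

*Arbitrary policies.* If $\kappa<\infty$, put $\bar s:=s\vee\kappa$, $v:=N^{-1/(2\bar s+1)}$, $\varepsilon:=c_0v^{\bar s}$ and
$$h(t):=g(t)+K\varepsilon\,\zeta\Big(\frac{t-x_0}v\Big)\,\zeta\Big(\frac{x_0-t}v\Big).$$
The added term decreases only on $[x_0+v,x_0+2v]$. Its slope there is at least $-Cc_0v^{\bar s-1}$, whereas $\eta q'\ge cv^{\kappa-1}$. For small $c_0$, the function $h-\eta q/2$ is therefore nondecreasing. If $\kappa=\infty$, take instead $v:=v_0$, $\varepsilon:=N^{-1/2}$ and $h(t):=g(t)+K\varepsilon\zeta((t-x_0)/v)$.

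In both cases (16) applies and $\int_0^b(h-g)^2\le C/N$. We may also assume that $d\le v$, so $h-g$ is constant on $[x_0-d,x_0]$. As in (15), we obtain $r(\tau,h)\ge c\varepsilon^{1+1/\kappa}$ for $\tau\ge x_0$.

By Lemma 3(i), for every policy and every $n\le N$,
$$\mathbb P_g(\tau_n\le x_0)\ge\tfrac12\qquad\text{or}\qquad\mathbb P_h(\tau_n>x_0)\ge\frac1{4C_2}.$$
The uniform prior on $\{g,h\}$ thus has $R_N^*(\pi)\ge cN\varepsilon^{1+1/\kappa}\ge cN^{\varphi(s\vee\kappa,\kappa)}$. This proves (ii). □

The two constructions explain the transition at $\kappa=s$. To mislead every policy, two hazard rates must stay close at all ages. Monotonicity makes this difficult when the crossing is flat. To mislead the myopic policy, they only need to stay close below its threshold, and only smoothness limits this.

By (iii), individual priors can still reward exploration when $\kappa\le s$. In that regime, exploration cannot improve the order of the worst case.

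### 5.3. Total discounted cost

The same exponents govern the objective of the Bayesian dynamic program for an infinite sequence of components. Define the *excess cost* of a policy as its total expected discounted cost minus the full-information cost $\mathbb E\,J(\tau^*,h)/\alpha$, with $J$ as in (II).

**Corollary 1.** *Assume the conditions of Theorem 2 and criterion (II), and let $\alpha\downarrow0$. The supremum over priors on $\mathcal H_{s,\kappa}$ of the myopic excess cost has order $\alpha^{-\varphi(s,\kappa)}$. That of the least attainable excess cost has order $\alpha^{-\varphi(s\vee\kappa,\kappa)}$.*

*Proof.* Under (II), all constants in the proofs of Theorem 2 and Proposition 2 can be chosen uniformly in $\alpha\in[0,1]$. Let $T_n:=Z_1+\dots+Z_n$. We have $\sum_ne^{-\alpha T_{n-1}}(1-e^{-\alpha Z_n})=1$. Given $h$ and $\mathcal F_{n-1}$, the mean of $1-e^{-\alpha Z_n}$ is $\alpha A(\tau_n)$. The excess cost therefore equals
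$$\mathbb E\sum_{n\ge1}e^{-\alpha T_{n-1}}A(\tau_n)\,r(\tau_n,h).$$

Put $N:=\lceil1/\alpha\rceil$. Since $T_n\le bn$, the excess cost is at least a constant times the regret over $N$ components. This gives both lower bounds.

Hoeffding's inequality, applied to the indicators of $\{X_i\ge a\}$, gives $\mathbb P(T_n<cn)\le e^{-cn}$. The excess cost is thus at most
$$C+C\sum_ne^{-cn/N}\,\mathbb E\,r(\tau_n,h).$$
Both the myopic policy and the policy of Proposition 2 have regret at most $CN^\varphi(1+n/N)$ over $n$ components. Here $\varphi$ equals $\varphi(s,\kappa)$ and $\varphi(\kappa,\kappa)$, respectively. Summation by parts gives the upper bounds. □

### 5.4. Illustrative example

Table 1 evaluates Theorem 2 in a few cases.

| | $\kappa=1$ | $\kappa=3$ | $\kappa=\infty$ |
|---|---|---|---|
| $s=1$ | $(1/3,\ 1/3)$ | $(5/9,\ 3/7)$ | $(2/3,\ 1/2)$ |
| $s=2$ | $(1/5,\ 1/5)$ | $(7/15,\ 3/7)$ | $(3/5,\ 1/2)$ |
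| $s=3$ | $(1/7,\ 1/7)$ | $(3/7,\ 3/7)$ | $(4/7,\ 1/2)$ |

Table 1: Exponents of $N$ in the worst-case regret (myopic, optimal).

In the first column, the myopic policy always has the optimal order. In the last column, smoothness does not change the optimal order, but it steadily reduces the regret of the myopic policy.

## 6. Conclusions

We determined the worst-case rate of myopic Bayesian age replacement on rich convex classes of bounded nondecreasing hazard rates, with thresholds in a compact interval away from zero. The rate is a one-sided modulus of continuity, and the upper bound holds for every prior. In the Hölder classes of Theorem 2, the myopic policy has the optimal worst-case order exactly when the smoothness is at least the margin exponent.

Two questions remain open here. The first is to allow unbounded thresholds and hazard rates, where the tails of the prior should matter. The second is to identify tractable priors whose myopic policy attains these rates uniformly over the true hazard rate.
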